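\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\overline{\bm{y}}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\SKi}{\textup{SK-i}}

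\begin{document}

\title{Stochastic Kriging for Inadequate Simulation Models:\\
Short Proofs via the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic kriging can be extended so that it predicts a real system from
simulation outputs and real observations together. Zou and Zhang (2018) proved
that the resulting predictor is at least as accurate as two competitors, each
based on one data source, and characterized the cases of equality. They also
found the two noise thresholds that govern the effect of Common Random Numbers
(CRN) in a two-point model. This paper gives short proofs of both theorems at
full strength, working with the linear equations for the kriging weights in
place of explicit expressions for the mean squared error (MSE). The equality
conditions are read off from these equations, with no block inversion or Schur
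complement. For CRN, two row operations show that the derivative of the MSE has
the sign of a decreasing affine function, whose endpoint values give the two
thresholds. The turning point of the MSE comes out in closed form.
\end{abstract}

\section{Introduction}

A metamodel replaces an expensive simulation model with a predictor that is cheap
to evaluate. In stochastic kriging (SK), due to \citet{ANS10}, the predictor is
obtained by regarding the response surface as a random field observed with noise.
When the simulation model departs from the real system, the discrepancy can be
described by a second random field, as in \citet{KO01}. \citet{ZZ16} and
\citet{ZZ18} joined the two ideas in a metamodel called SK-i, which draws on the
simulation outputs as well as on observations of the real system.

The main guarantee for SK-i is Theorem~2 of \citet{ZZ18}. It says that the mean
squared error (MSE) of SK-i is at most that of SK and at most that of Gaussian
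process regression (GPR) on the real observations, and it gives necessary and
sufficient conditions for equality. As those authors note, the inequalities
follow from the optimality of SK-i among linear predictors. The work lies in the
equality conditions. To obtain them, they invert the covariance matrix in two
block forms, carry out a bias--variance calculation for SK, and invoke the
positive definiteness of two Schur complements. The comparison with GPR is an
instance of an old question in cokriging, namely when secondary data are useful;
see, e.g., \citet{HC94}. It also follows from the Gaussian conditioning identity
in \citet[Theorem~4.1]{CFW26}, which again involves the inverse of a Schur
complement. That identity does not by itself give the comparison with SK, whose
predictor is in general not a conditional mean of the real response.

A second result, Theorem~4 of \citet{ZZ18}, concerns Common Random Numbers (CRN).
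Although CRN generally harms SK prediction \citep{CAN12}, the theorem shows in a
two-point model that the MSE of SK-i may fall, rise, or rise and then fall as the
induced correlation grows. Its proof, the only one we know of, computes the MSE
as a rational function, differentiates it, and then differentiates a factor of
the resulting numerator. Eight auxiliary polynomials are used along the way.

We simplify both proofs by staying with the \emph{normal equations}, the linear
system that the optimal weights satisfy. First, a competitor ties with SK-i
exactly when it is unbiased and its own weights solve this system. The equality
conditions therefore take one matrix--vector product per competitor. Second, the
effect of CRN depends only on whether the two simulation weights have the same
sign, and two row operations settle this without solving the system. Third, the
shorter arguments need fewer hypotheses. They do not use normality, they do not
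divide by the scale parameter $\rho$ in the comparison theorem, and they allow
the spatial correlation between the two design points to be negative.

The general tools are not new. The normal equations are classical; see
\citet[Chapter~1]{Stein99}. The formula for the derivative of the MSE with respect
to a covariance entry is standard, and \citet[\S3.2]{ZZ18} apply it to the
diagonal entries. For off-diagonal entries, such a gradient underlies the ``sign
rule'' for noise correlations in neural coding \citep{HZS14}. Our contribution is
the use of these tools to remove the calculations described above, in particular
through the relation \eqref{eq:ratio} between the two weights. No result of the
cited papers is assumed in the proofs.

We set up the model in \S\ref{sec:model}, prove the comparison theorem in
\S\ref{sec:analysis}, and treat CRN in \S\ref{sec:CRN}. Closing remarks are in
\S\ref{sec:conclusion}, and the Appendix checks that the two-point model is
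non-degenerate.

\section{Model Formulation}\label{sec:model}

The model is that of \citet{ZZ18}. As in their two theorems, all parameters are
treated as known.

\subsection{Stochastic Kriging}

The simulation model has response surface
$\sY(\bx)=\bm f^\T(\bx)\bm\beta+\sM(\bx)$, where the first term is deterministic
and $\sM$ is a random field on $\mathbb R^d$ with mean zero. At distinct design
points $\bx_1,\ldots,\bx_k$ we obtain the averaged outputs
$\overline y(\bx_i)=\sY(\bx_i)+\overline\epsilon(\bx_i)$, collected in a vector
$\by$. The error vector $\overline{\bm\epsilon}$ has mean zero and covariance
matrix $\bS_\epsilon$. Let $\bS_{\bm M(k)}$ be the covariance matrix of
$\bm M(k)\coloneqq(\sM(\bx_1),\ldots,\sM(\bx_k))^\T$. Fix a prediction point
$\bx_0$ and put
\[
\bb\coloneqq\Cov(\bm M(k),\sM(\bx_0)),
\]
the vector written $\bS_{\bm M(k)}(\bx_0,\cdot)$ by \citet{ZZ18}. The SK predictor
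is
\begin{equation}\label{eq:SK}
\widehat\sY(\bx_0)=\bm f^\T(\bx_0)\bm\beta
+\bb^\T[\bS_{\bm M(k)}+\bS_\epsilon]^{-1}(\by-\E\by).
\end{equation}

\subsection{Stochastic Kriging for Inadequate Simulation Models}

The real system has response surface
\[
\sZ(\bx)=\rho\sY(\bx)+\bm g^\T(\bx)\bm\gamma+\sW(\bx),
\]
where $\rho\in\mathbb R$, the middle term is deterministic, and $\sW$ is another
random field with mean zero. The real observations
$z_i=\sZ(\bx_i)+\zeta(\bx_i)$, $i=1,\ldots,\ell$, with $\ell\le k$, form a vector
$\bz$. The error vector $\bm\zeta$ has mean zero and covariance matrix
$\sigma_\zeta^2\bm I_\ell$. We denote the centered data, their covariance matrix,
and their covariance with the target by
\[
\bD\coloneqq\begin{pmatrix}\by-\E\by\\ \bz-\E\bz\end{pmatrix},\qquad
\bV=\begin{pmatrix}\bV_{11}&\bV_{12}\\ \bV_{12}^\T&\bV_{22}\end{pmatrix}
\coloneqq\Cov(\bD),\qquad
\bC=\begin{pmatrix}\bC_1\\ \bC_2\end{pmatrix}\coloneqq\Cov(\bD,\sZ(\bx_0)).
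\]

\begin{assumption}\label{asp:basic}
The four random elements $\sM$, $\sW$, $\overline{\bm\epsilon}$, and $\bm\zeta$
have finite second moments and are uncorrelated with one another.
\end{assumption}

This is weaker than Assumptions 1--3 of \citet{ZZ18}, which impose normality and
independence. It gives
\begin{equation}\label{eq:blocks}
\bV_{11}=\bS_{\bm M(k)}+\bS_\epsilon\qquad\text{and}\qquad \bC_1=\rho\bb.
\end{equation}
Write $\mu_0\coloneqq\E\sZ(\bx_0)=\rho\bm f^\T(\bx_0)\bm\beta+\bm g^\T(\bx_0)\bm\gamma$
and $\sigma_0^2\coloneqq\Var\sZ(\bx_0)$. The SK-i and GPR predictors are
\begin{equation}\label{eq:predictors}
\widehat\sZ(\bx_0)=\mu_0+\bC^\T\bV^{-1}\bD
\qquad\text{and}\qquad
\widehat\sZ_{\mathrm{GPR}}(\bx_0)=\mu_0+\bC_2^\T\bV_{22}^{-1}(\bz-\E\bz).
\end{equation}
Here, as in the original paper, the definition presupposes that $\bV$ is
non-singular. Thus $\bV$, its inverse, and its diagonal blocks are positive
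definite.

\section{Analysis of the SK-i Metamodel}\label{sec:analysis}

Let $\MSE^*_{\SKi}$, $\MSE^*_{\mathrm{GPR}}$, and $\MSE^*_{\mathrm{SK}}$ be the
MSEs of the three predictors in \eqref{eq:predictors} and \eqref{eq:SK}, each
measured against the real response $\sZ(\bx_0)$.

\begin{theorem}[Zou and Zhang 2018, Theorem 2]\label{theo:comparison}
If Assumption \ref{asp:basic} holds, then
\begin{enumerate}[label=(\roman*)]
\item $\MSE^*_{\SKi}\le\MSE^*_{\mathrm{GPR}}$, with equality exactly when
$\bC_1-\bV_{12}\bV_{22}^{-1}\bC_2=\bzero$;
\item $\MSE^*_{\SKi}\le\MSE^*_{\mathrm{SK}}$, with equality exactly when
\[
(\rho-1)\bm f^\T(\bx_0)\bm\beta+\bm g^\T(\bx_0)\bm\gamma=0,\qquad
(\rho-1)\bb=\bzero,\qquad
\bC_2-\bV_{12}^\T\bV_{11}^{-1}\bC_1=\bzero.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A predictor $a+\bw^\T\bD$ has MSE
$(\mu_0-a)^2+\sigma_0^2-2\bw^\T\bC+\bw^\T\bV\bw$. On completing the square, this
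becomes
\begin{equation}\label{eq:square}
\bigl[\sigma_0^2-\bC^\T\bV^{-1}\bC\bigr]+(\mu_0-a)^2
+(\bC-\bV\bw)^\T\bV^{-1}(\bC-\bV\bw).
\end{equation}
The last two terms vanish for SK-i, so the bracket is $\MSE^*_{\SKi}$. Hence every
such predictor has MSE at least $\MSE^*_{\SKi}$, with equality exactly when
$\mu_0-a=0$ and $\bC-\bV\bw=\bzero$.

For GPR we have $a=\mu_0$ and
\[
\bw=\begin{pmatrix}\bzero\\ \bV_{22}^{-1}\bC_2\end{pmatrix},\qquad
\bC-\bV\bw=\begin{pmatrix}\bC_1-\bV_{12}\bV_{22}^{-1}\bC_2\\ \bzero\end{pmatrix},
\]
which proves (i). For SK we have
$\mu_0-a=(\rho-1)\bm f^\T(\bx_0)\bm\beta+\bm g^\T(\bx_0)\bm\gamma$ and, by
\eqref{eq:blocks},
\[
\bw=\begin{pmatrix}\bV_{11}^{-1}\bb\\ \bzero\end{pmatrix},\qquad
\bC-\bV\bw=\begin{pmatrix}(\rho-1)\bb\\ \bC_2-\bV_{12}^\T\bV_{11}^{-1}\bb\end{pmatrix}.
\]
When the upper block vanishes, $\bb=\rho\bb=\bC_1$, so $\bb$ may be replaced by
$\bC_1$ in the lower block. This proves (ii).
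\end{proof}

The vector $\bC-\bV\bw$ is the covariance between the data and the prediction
error. Taken together, the three conditions in (ii) thus say that the error of SK
has mean zero, is uncorrelated with the simulation outputs, and is uncorrelated
with the real observations.

\section{Effect of Common Random Numbers}\label{sec:CRN}

CRN makes $\bS_\epsilon$, and hence $\bV$, depend on a correlation parameter
$\omega$, while $\sigma_0^2$ and $\bC$ stay fixed. By \eqref{eq:square}, the MSE
of SK-i is $\MSE^*(\omega)=\sigma_0^2-\bC^\T\bV^{-1}\bC$. Since
$(\bV^{-1})'=-\bV^{-1}\bV'\bV^{-1}$, where the prime denotes differentiation in
$\omega$,
\begin{equation}\label{eq:derivative}
\frac{\mathrm d\MSE^*(\omega)}{\mathrm d\omega}=\bw^\T\bV'\bw,
\qquad\text{where }\bV\bw=\bC.
\end{equation}

\subsection{A Two-Point Model}

Take $k=2$ and $\ell=1$. The following restates Assumptions 4 and 5 of
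\citet{ZZ18}.

\begin{assumption}\label{asp:CRN}
The fields $\sM$ and $\sW$ are second-order stationary, with variances
$\tau_\sM^2,\tau_\sW^2>0$ and with correlation functions that vanish at infinity.
Each of $\Corr(\sM(\bx_0),\sM(\bx_1))$, $\Corr(\sM(\bx_0),\sM(\bx_2))$, and
$\Corr(\sW(\bx_0),\sW(\bx_1))$ equals $r_0>0$. The errors
$\overline\epsilon(\bx_1)$ and $\overline\epsilon(\bx_2)$ have common variance
$v>0$ and correlation $\omega\in[0,1]$.
\end{assumption}

Let $r_{12}\coloneqq\Corr(\sM(\bx_1),\sM(\bx_2))$. The assumptions imply that
$r_{12}<1$ and that $\bV$ is non-singular for every $\omega\in[0,1]$; see
Appendix~\ref{app:nondegenerate}.

\begin{theorem}[Zou and Zhang 2018, Theorem 4]\label{theo:CRN}
Let $\rho\ne0$ and let Assumptions \ref{asp:basic} and \ref{asp:CRN} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma_\zeta^2\le
\tau_\sM^2\tau_\sW^2r_{12}(1-r_{12})/[\tau_\sM^2(1-r_{12})+v]$, then $\MSE^*$
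strictly decreases on $[0,1]$.
\item If $\sigma_\zeta^2\ge\tau_\sW^2r_{12}+v(\rho^2+\tau_\sW^2/\tau_\sM^2)$, then
$\MSE^*$ strictly increases on $[0,1]$.
\item In the remaining case, there is $\omega^*\in(0,1)$ such that $\MSE^*$
strictly increases on $[0,\omega^*]$ and strictly decreases on $[\omega^*,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Abbreviate $m=\tau_\sM^2$, $t=\tau_\sW^2$, $s=\sigma_\zeta^2$, $r=r_{12}$, and
$\kappa=\rho^2+t/m$. The system $\bV\bw=\bC$ is
\begin{equation}\label{eq:system}
\begin{pmatrix}
m+v & mr+v\omega & \rho m\\
mr+v\omega & m+v & \rho mr\\
\rho m & \rho mr & \kappa m+s
\end{pmatrix}
\begin{pmatrix}w_1\\ w_2\\ w_3\end{pmatrix}
=mr_0\begin{pmatrix}\rho\\ \rho\\ \kappa\end{pmatrix},
\end{equation}
so by \eqref{eq:derivative} the derivative of $\MSE^*$ is $2vw_1w_2$. We cancel
the right-hand side of \eqref{eq:system} in two ways. Row 1 minus row 2, divided
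by $m(1-r)$, gives
\begin{equation}\label{eq:first}
\rho w_3=h\,(w_2-w_1),\qquad\text{where } h\coloneqq1+\frac{v(1-\omega)}{m(1-r)}>0.
\end{equation}
Next, $\kappa$ times row 1 minus $\rho$ times row 3 gives, because
$\kappa m-\rho^2m=t$,
\begin{equation}\label{eq:second}
(t+\kappa v)w_1+(tr+\kappa v\omega)w_2=s\rho w_3.
\end{equation}
Substituting \eqref{eq:first} into \eqref{eq:second}, we get
\begin{equation}\label{eq:ratio}
(sh+t+\kappa v)\,w_1=L(\omega)\,w_2,\qquad\text{where }
L(\omega)\coloneqq sh-tr-\kappa v\omega.
\end{equation}
The coefficient of $w_1$ is positive. Also $w_2\neq0$, since otherwise
\eqref{eq:ratio} and \eqref{eq:first} would give $\bw=\bzero$, whereas
$\bC\ne\bzero$. Therefore the derivative $2vw_1w_2$ has the sign of $L(\omega)$.

The function $L$ is affine and strictly decreasing, with
\[
L(0)=s\,\frac{m(1-r)+v}{m(1-r)}-tr\qquad\text{and}\qquad L(1)=s-tr-\kappa v.
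\]
The hypothesis of (i) is $L(0)\le0$, which makes $L$ negative on $(0,1]$. The
hypothesis of (ii) is $L(1)\ge0$, which makes $L$ positive on $[0,1)$. In the
remaining case $L(0)>0>L(1)$, and $L$ passes from positive to negative at its
zero $\omega^*\in(0,1)$.
\end{proof}

Solving $L(\omega^*)=0$ locates the turning point, which the original proof leaves
implicit:
\[
\omega^*=\frac{\sigma_\zeta^2[\tau_\sM^2(1-r_{12})+v]
-\tau_\sM^2\tau_\sW^2r_{12}(1-r_{12})}
{v\,[\sigma_\zeta^2+(1-r_{12})(\rho^2\tau_\sM^2+\tau_\sW^2)]}.
\]
The proof also shows why CRN can be beneficial. The derivative is negative exactly
when $w_1$ and $w_2$ have opposite signs. The predictor then uses a weighted
\emph{difference} of the two simulation outputs, and reducing the variance of a
difference is the usual purpose of CRN.

\subsection{General Designs}

\citet[\S6.2]{ZZ18} observe numerically that the same three shapes occur in a
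larger design. For the exact MSE, no other shape is possible. The reason is a
known concavity property of optimal linear estimation (see, e.g., \citealp{HZS14}),
which is not needed for either theorem above.

\begin{proposition}
Let $k$ and $\ell$ be arbitrary and let Assumption \ref{asp:basic} hold. If
$\bS_\epsilon$ is affine in $\omega$ and $\bV$ is non-singular for
$\omega\in[0,1]$, then $\MSE^*$ is concave. In particular, for some
$\omega^*\in[0,1]$ it is non-decreasing on $[0,\omega^*]$ and non-increasing on
$[\omega^*,1]$.
\end{proposition}

\begin{proof}
By \eqref{eq:square},
$\MSE^*(\omega)=\min_{\bw}\{\sigma_0^2-2\bw^\T\bC+\bw^\T\bV\bw\}$ is a minimum of
affine functions of $\omega$, hence concave. It is continuous because $\bV$ is
non-singular, so we may take $\omega^*$ to be a maximizer.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Both theorems on the accuracy of SK-i are consequences of the system
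$\bV\bw=\bC$. Inserting a competitor's weights into it yields the equality
conditions of the comparison theorem. Cancelling its right-hand side in the
two-point model yields the ratio of the two simulation weights, and with it the
thresholds and the turning point for CRN. Like the original results, these proofs
assume known parameters and do not address the error caused by estimating them.

\appendix

\section{Non-Degeneracy of the Two-Point Model}\label{app:nondegenerate}

If $r_{12}=1$, then stationarity gives $\sM(\bx_1+n(\bx_2-\bx_1))=\sM(\bx_1)$
almost surely for every integer $n\ge1$. As $\bx_1\ne\bx_2$, this contradicts the
decay of the correlation function. Hence $r_{12}<1$.

For $\bu\in\mathbb R^3$ and $\omega\in[0,1]$, the assumptions give
\begin{align*}
\bu^\T\bV\bu={}&\Var\bigl[(u_1+\rho u_3)\sM(\bx_1)+u_2\sM(\bx_2)\bigr]\\
&+v\bigl[(1-\omega)(u_1^2+u_2^2)+\omega(u_1+u_2)^2\bigr]
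+(\tau_\sW^2+\sigma_\zeta^2)u_3^2.
\end{align*}
If this is zero, the third term forces $u_3=0$ and the second forces $u_2=-u_1$.
The first term is then $2\tau_\sM^2(1-r_{12})u_1^2$, so $\bu=\bzero$. Thus $\bV$
is positive definite.

\end{document}
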